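\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\menu}{\mathcal{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}
\title{One Code for All Base Station Prices: Capacity of Linear Exact Single-Node Repair with $d\le k$ Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cellular storage system, a lost node can be regenerated partly from $d$ local helpers and partly from base stations that hold the file. The best division of this work changes with the prices and link capacities of the base stations, while the stored code stays the same. We ask which sets of divisions a single code can support. We answer this completely for linear codes with exact repair of one node at a time and $d\le k$, where any $k$ nodes recover the file. The largest file size is an explicit weighted sum of the least repair costs at the integer prices $1,\dots,d$, plus a term that vanishes for $d=k$. The known linear storage-bandwidth trade-off for $d=k$ is a special case of this formula. We prove an integral version for nonlinear codes with $d\le k$ in which the helpers alone restore one part of the lost content and the base stations supply the rest. It shows that such codes gain less than $3\%$ over linear ones, and nothing when the cost curve has its corners at integer prices. We also settle the linear problem for $k=3<d$. Finally, we give an explicit optimal linear code for $d\le k$ whose helpers need not know the prices.
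\end{abstract}

\section{Introduction}

A distributed storage system encodes a file of $F$ symbols across $n$ nodes, each holding $\alpha$ symbols, so that any $k$ nodes recover the file. When a node is lost, a newcomer rebuilds it by downloading $\beta$ symbols from each of $d$ helpers \cite{Dimakis}. If the nodes are devices in a cell, the newcomer may also download from a backup node or a base station (BS) \cite{Calis}. Arslan, Pourmandi and Haytaoglu \cite{Arslan} give the $l$-th BS a price $w_l$ per symbol and a link capacity $b_l\beta$. They minimize the resulting bandwidth cost subject to the cut-set bound, and they construct an exact-repair code at the minimum storage point for $d=k$.

In that optimization the code is chosen after the prices and capacities are known. However, a code is written once and repaired many times, and between two repairs a BS may become congested, cheap or unreachable. Each state of the network favors its own \emph{repair option} $(\beta,\delta)$, where $\delta$ is the total download from the BSs. A code tuned to one option may serve another poorly.

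In this paper, we ask which \emph{menus} of options one code can support. We consider exact repair of a single node, with BSs that hold the whole file. To a menu we attach its \emph{cost curve} $\gamma(w)$, the least value of $d\beta+w\delta$ over its options. Our main result (Theorem~\ref{thm:linear}) gives the largest file size of a linear code for every finite menu and all $d\le k<n$. For $d=k$ it reads
\begin{equation}\label{eq:intro}
F=(k+1)\sum_{m=1}^{k}\frac{\gamma(m)-\gamma(m-1)}{m(m+1)} .
\end{equation}
Thus one linear inequality on the cost curve decides whether a menu is feasible, however many options it has. Theorem~\ref{thm:split} replaces the sum by an integral and covers nonlinear codes whose repair is \emph{split}, meaning that the helpers restore their part of the node without using the BS message. Proposition~\ref{prop:three} solves the linear problem for $k=3<d$.

The closest earlier results concern one repair option and no BS. For $d=k$, the linear exact-repair trade-off follows from the bounds of \cite{Prakash,EMT,Duursma} and the layered and determinant codes of \cite{Layered,Det}. Tian recently extended it to nonlinear codes \cite{TianIT}, and proved that cascade codes \cite{Cascade,Moulin} are optimal among linear codes for all $d\ge k$ \cite{TianLin}. These trade-offs constrain only the two ends of the cost curve, $\gamma(1)=\alpha$ and $\gamma(\infty)=d\beta$. Codes that adapt to the \emph{number of helpers} are studied in \cite{Kermarrec,Aggarwal} under functional repair, and in \cite{Mahdaviani} at the minimum bandwidth point. Functional repair of a fixed fraction of a node is studied in \cite{Mital}. We know of no earlier characterization for several levels of BS assistance at once. Our proofs borrow the Vandermonde lifting and deletion inequality of \cite{TianLin}, and the conditional copies of \cite{ZY}, which also drive \cite{TianIT}. The new step in both theorems is to extract from the stored data one profile that bounds the cost of every option at every price.

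Section II gives an example in which two separately feasible options conflict, and then states the problem. Section III contains the capacity results and their converse proofs. Section IV constructs the matching codes, and Section V lists what remains open.

\section{Motivation and System Model}

\subsection{Motivating Example}

Let $n=4$, $k=d=3$ and $\alpha=12$. Suppose that we want repair with $(\beta,\delta)=(8,0)$ when the BS is unreachable, and with $(\beta,\delta)=(3,6)$ when it is available. The second option needs link capacity $b_1=2$. At price $w_1=2$, it lowers the bandwidth cost from $24$ to $21$.

We build codes from three layered blocks \cite{Layered}. For $m=1,2,3$, the block $\mathcal{B}_m$ places a single-parity-check codeword of length $m+1$ on every set of $m+1$ nodes. The storage per node, download per helper and file size of these blocks are $(3,1,6)$, $(3,2,8)$ and $(1,1,3)$. When the BS is available, it supplies the six lost symbols that are most expensive to repair locally. Table~\ref{tab:example} compares three combinations.

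\begin{table}[h]
\centering
\caption{Three codes with $n=4$, $k=d=3$ and $\alpha=12$.}
\label{tab:example}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Copies of $\mathcal{B}_1,\mathcal{B}_2,\mathcal{B}_3$ & $\beta$ for $\delta=0$ & $\beta$ for $\delta=6$ & $F$\\ \hline
Code I & $0,\,4,\,0$ & 8 & 4 & 32\\
Code II & $1,\,1,\,6$ & 9 & 3 & 32\\
Code III & $1,\,2,\,3$ & 8 & 3 & 31\\ \hline
\end{tabular}
\end{table}

Codes I and II each support one of the two options with $F=32$. The cut-set bound for the two options together, given in \eqref{eq:cut} below, is also $12+12+8=32$. So neither that bound nor any bound for a single option excludes $F=32$. We will show that Code III, which supports both options with $F=31$, is nevertheless optimal among linear codes, at every scale. Nonlinear codes with split repair are limited to $F\le 1104/35\approx31.54$.

\subsection{System Model and Cut-Set Bound}

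Let $k,d\ge1$ and $n>\max(k,d)$. The file is uniformly distributed on a finite set and has entropy $F$, where all entropies are measured in symbols. Node $j$ stores a function $W_j$ of the file with $H(W_j)\le\alpha$. We write $W_J=(W_j)_{j\in J}$, and we require $W_J$ to determine the file whenever $|J|=k$.

In \cite{Arslan}, a newcomer downloads $r_l\beta\le b_l\beta$ symbols from the $l$-th BS. Since our BSs hold the whole file, only the total $\delta=\sum_l r_l\beta$ matters to the code. A code \emph{supports} the option $(\beta,\delta)$ if the following holds for every node $i$ and every set $D$ of $d$ other nodes. There are functions $S_j$ of $W_j$ for $j\in D$, and a function $X$ of the file, such that
\[
H(S_j)\le\beta,\qquad H(X)\le\delta,\qquad H(W_i\mid S_D,X)=0 .
\]
These functions may depend on $i$, on $D$ and on the option. The procedures for different options need not be related in any way.

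The code is \emph{linear} if all storage and repair functions are linear over a finite field. A repair procedure is \emph{split} if some function $B$ of $W_i$ is determined by $S_D$ alone and satisfies $H(W_i\mid B)\le\delta$. Every procedure with $\delta=0$ is split. So is every linear procedure, as we will see in the proof of Theorem~\ref{thm:linear}.

A \emph{menu} $\menu$ is a finite set of options, and a code supports $\menu$ if it supports each of them. We adopt two conventions that lose no generality. First, $\alpha\le d\beta+\delta$ for all options, because $H(W_i)\le d\beta+\delta$ in any case. Second, $(0,\alpha)\in\menu$, because every code supports this option.

Order $k$ nodes, and repair each from a helper set containing as many of its predecessors as possible. The chain rule gives the cut-set bound
\begin{equation}\label{eq:cut}
F\le\sum_{j=0}^{k-1}\ \min_{(\beta,\delta)\in\menu}\big\{\max(d-j,0)\,\beta+\delta\big\}.
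\end{equation}

\subsection{Optimization Problem}

Given $n,k,d,\alpha$ and $\menu$, we seek the largest $F$ over all codes that support $\menu$. The answer will depend on the menu only through
\begin{equation}\label{eq:gamma}
\gamma(w)=\min_{(\beta,\delta)\in\menu}\{d\beta+w\delta\}\quad(w\ge0),
\qquad
\delta_*=\min_{(\beta,\delta)\in\menu}\delta .
\end{equation}
The value $\gamma(w)$ is the least bandwidth cost on the menu when all BS symbols have price $w$. The menu itself may come from any collection of layered prices and link constraints. The function $\gamma$ is concave and piecewise linear, its slopes are at least $\delta_*$, and $\gamma(w)=w\alpha$ for $0\le w\le1$.

We call an upper bound on $F$ \emph{attained} if, whenever $\alpha$ and the entries of $\menu$ are rational, some code meets it with equality after all sizes are multiplied by a suitable positive integer.

\section{Capacity for a Menu of Operating Points}

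We begin with linear codes, for which the answer is exact.

\begin{theorem}\label{thm:linear}
Let $d\le k$. Every linear code that supports $\menu$ satisfies
\begin{equation}\label{eq:C}
F\le C:=(d+1)\sum_{m=1}^{d}\frac{\gamma(m)-\gamma(m-1)}{m(m+1)}+(k-d)\delta_* .
\end{equation}
The bound is attained by linear codes over every finite field with at least $n$ elements.
\end{theorem}

\begin{proof}
The construction is in Section IV. For the converse, fix a set $N$ of $d+1$ nodes, each to be repaired from the other $d$, and put
\[
h=\frac1{d+1}\sum_{i\in N}H(W_{N\setminus\{i\}}).
\]
If $|D|=d$ and $j\notin D$, then $H(W_j\mid W_D)\le\delta_*$. Completing $N\setminus\{i\}$ to a set of $k$ nodes and averaging over $i$, we get, for any code,
\begin{equation}\label{eq:h}
F\le h+(k-d)\delta_* .
\end{equation}
It remains to bound $h$.

\emph{Step 1: parity checks.} Identify each $W_j$, $S_j$ and $X$ with the space of linear functionals of the file that it determines. Entropies then become dimensions. Let $E=\bigoplus_{j\in N}W_j$ be the external direct sum, with summands $E_j$ and projections $\pi_j:E\to E_j$. The space of parity checks is
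\[
V=\Big\{(x_j)_{j\in N}\in E:\ \sum_{j\in N}x_j=0\Big\}.
\]

Consider the repair of node $i$ under an option $(\beta,\delta)$, and let $B=W_i\cap\sum_{j\ne i}S_j$. Since $W_i\subseteq X+\sum_{j\neq i}S_j$, we have $\dim B\ge\dim W_i-\delta$. In particular, the procedure is split. Writing each vector of a basis of $B$ as a sum of vectors from the $S_j$ gives one parity check per basis vector. These checks span a \emph{repair space} $R\subseteq V$ with
\begin{equation}\label{eq:R}
\pi_i\text{ injective on }R,\qquad \dim R\ge\dim W_i-\delta,\qquad \dim\pi_jR\le\beta\quad(j\ne i).
\end{equation}

Extending the field changes no dimension, so we may choose distinct scalars $\lambda_j$, $j\in N$. Let $\Lambda:E\to E$ multiply $E_j$ by $\lambda_j$. For $u\ge1$ define
\[
V_u=V+\Lambda V+\dots+\Lambda^{u-1}V,\qquad f_u=\dim E-\dim V_u,\qquad p_{i,u}=\dim(V_u\cap E_i),
\]
and let $V_0=0$. These quantities do not depend on any repair procedure.

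\emph{Step 2: the cost of one node.} We claim that for every $i\in N$ and every integer $w\ge1$,
\begin{equation}\label{eq:node}
\gamma(w)\ge\sum_{u=1}^{w}\big(\dim W_i-p_{i,u}\big).
\end{equation}
Take an option with $d\beta+w\delta=\gamma(w)$ and a repair space $R$ as in \eqref{eq:R}. Put $R_u=R+\Lambda R+\dots+\Lambda^{u-1}R\subseteq V_u$. Replacing $\Lambda$ by $\Lambda-\lambda_i$ does not change these spaces, so
\[
R_{u+1}=R+(\Lambda-\lambda_i)R_u .
\]
This sum is direct, because $\pi_i$ is injective on the first term and zero on the second. The kernel of $\Lambda-\lambda_i$ is $E_i$, and $\dim(R_u\cap E_i)\le p_{i,u}$. Hence $\dim R_{u+1}\ge\dim R+\dim R_u-p_{i,u}$. On the other hand, $R_{w+1}$ lies in $\bigoplus_j\pi_jR$. Therefore
\[
(w+1)\dim R-\sum_{u=1}^wp_{i,u}\ \le\ \dim R_{w+1}\ \le\ \dim R+d\beta .
\]
Together with $\dim R\ge\dim W_i-\delta$, this proves \eqref{eq:node}.

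\emph{Step 3: summing over the nodes.} For every $u\ge1$,
\begin{equation}\label{eq:deletion}
\sum_{i\in N}\big(\dim W_i-p_{i,u}\big)\ge(u+1)f_u-uf_{u+1}.
\end{equation}
This is the deletion inequality \cite[Lemma 3]{TianLin}, applied to the block columns of a parity-check matrix instead of the helper messages of one repair scheme. We include a short proof. The subspace $Z=\bigoplus_i(V_u\cap E_i)$ of $V_u$ is $\Lambda$-invariant. Let $\bar V_l$ be the image of $V_l$ in $E/Z$. For $l\ge1$, $\Lambda$ maps $\bar V_l/\bar V_{l-1}$ onto $\bar V_{l+1}/\bar V_l$, so the dimensions of these quotients do not increase with $l$. Thus
\[
\dim V_u-\dim Z=\dim\bar V_u\ge u\dim(\bar V_{u+1}/\bar V_u)=u(f_u-f_{u+1}).
\]
Adding $f_u$ to both sides gives \eqref{eq:deletion}.

\emph{Step 4: summing over the prices.} Let $c_w=\frac{2}{w(w+1)(w+2)}$ for $1\le w<d$, and $c_d=\frac1{d(d+1)}$. These weights are positive, and $\sum_{w=u}^dc_w=\frac1{u(u+1)}$. Sum \eqref{eq:node} over $i$, apply \eqref{eq:deletion}, multiply by $c_w$ and sum over $w$. We obtain
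\begin{align}
(d+1)\sum_{u=1}^{d}\frac{\gamma(u)-\gamma(u-1)}{u(u+1)}
&=(d+1)\sum_{w=1}^dc_w\gamma(w)\nonumber\\
&\ge\sum_{u=1}^d\Big(\frac{f_u}{u}-\frac{f_{u+1}}{u+1}\Big)=f_1-\frac{f_{d+1}}{d+1}.\label{eq:telescope}
\end{align}
Here $f_1=H(W_N)$. By Lagrange interpolation, each $\pi_i$ is a polynomial in $\Lambda$ of degree $d$, so $V_{d+1}=\bigoplus_i\pi_iV$. Since $\pi_iV\cong W_i\cap\sum_{j\ne i}W_j$, we have $f_{d+1}=\sum_iH(W_i\mid W_{N\setminus\{i\}})$. The right side of \eqref{eq:telescope} therefore equals $h$, and \eqref{eq:h} completes the proof.
\end{proof}

For $d=k$ and $\menu=\{(0,\alpha),(\beta,0)\}$, we have $\gamma(w)=\min(w\alpha,k\beta)$. If $\ell=\lfloor k\beta/\alpha\rfloor<k$, then \eqref{eq:C} becomes $F\le\frac{k+1}{\ell+2}\big(\ell\alpha+\frac{k\beta}{\ell+1}\big)$, the piecewise linear trade-off of \cite{Prakash,EMT,Duursma}. For $k=d=3$ and any menu, \eqref{eq:C} becomes $3F\le4\gamma(1)+\gamma(2)+\gamma(3)$. In Section II.A these three costs are $12$, $21$ and $24$, which gives $F\le31$.

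The theorem also identifies the best code when only the distribution of the price is known.

\begin{proposition}\label{prop:random}
Let $d=k$, and let one BS with an unconstrained link have a random price $w\ge0$ that is revealed at repair time. Over all linear codes and the menus they support, with no limit on storage, the least expected cost per file symbol is
\[
\min\frac{\Exp[\gamma(w)]}{F}=\min_{1\le m\le k}\frac{(m+1)\,\Exp[\min(m,w)]}{(k+1)\,m}.
\]
\end{proposition}

\begin{proof}
Consider the function that agrees with $\gamma$ at $0,1,\dots,k$, is linear between these points, and is constant beyond $k$. Since $\gamma$ is concave and nondecreasing, this function is at most $\gamma$ and has the form $\sum_{m=1}^ka_m\min(m,w)$ with all $a_m\ge0$. Hence $\Exp[\gamma(w)]\ge\sum_ma_m\Exp[\min(m,w)]$, while \eqref{eq:C} reads $F\le(k+1)\sum_ma_m\frac m{m+1}$. This gives the lower bound. The determinant code of mode $m$ in Section IV attains the $m$-th ratio, by repairing locally when $w\ge m$ and from the BS otherwise.
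\end{proof}

We next drop linearity. The operator $\Lambda$ is no longer available, so we replace the spaces $V_u$ by a chain of auxiliary random variables. Each of them minimizes an entropic Brascamp--Lieb functional \cite{Carlen}, and the chain is modeled on the Harder--Narasimhan filtration \cite{HN}.

\begin{theorem}\label{thm:split}
Let $d\le k$. Every code, linear or not, that supports $\menu$ by split repair procedures satisfies
\begin{equation}\label{eq:Cint}
F\le\widetilde C:=(d+1)\int_0^d\frac{\gamma'(w)}{(1+w)^2}\,\mathrm{d}w+(k-d)\delta_* .
\end{equation}
Moreover, $C\le\widetilde C\le1.0295\,C$, and $\widetilde C=C$ if all corners of $\gamma$ in $(0,d)$ are at integers.
\end{theorem}

\begin{proof}
Take $N$ and $h$ as in \eqref{eq:h}, and write $W=W_N$.

\emph{Step 1: the chain.} Fix an integer $P\ge1$, and put $\varepsilon=d/P$ and $v_p=p\varepsilon$. A \emph{refinement} of a random variable $U$ is a pair $(U,Z)$, where $Z$ takes finitely many values and is jointly distributed with $(W,U)$. Let $U_0$ be constant. For $p=1,\dots,P$, let $U_p$ minimize
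\[
v_p\sum_{j\in N}H(W_j\mid U)-(v_p+1)H(W\mid U)
\]
over all refinements $U$ of $U_{p-1}$. The minimum exists. Indeed, for each value of $U_{p-1}$ we minimize the average of a continuous function of the posterior law of $W$, with the mean posterior fixed, so Carath\'eodory's theorem and compactness apply.

Put $A_p=\sum_jH(W_j\mid U_p)$. Comparing $U_p$ with $U_{p-1}$, and with any refinement $(U_p,Z)$, gives
\begin{align}
(v_p+1)\,I(W;U_p\mid U_{p-1})&\le v_p\,(A_{p-1}-A_p),\label{eq:back}\\
v_p\sum_{j\in N}I(W_j;Z\mid U_p)&\le(v_p+1)\,I(W;Z\mid U_p).\label{eq:forward}
\end{align}
Inequality \eqref{eq:forward} also holds for $p=0$, since $v_0=0$.

\emph{Step 2: the cost of one node.} Consider a split repair of node $i$ under an option $(\beta,\delta)$. Put $Y_i=B$, $Y_j=S_j$ for $j\ne i$, and $Y=(Y_j)_{j\in N}$. Define
\[
Q(U)=\sum_{j\in N}H(Y_j\mid U),\qquad T(U)=Q(U)-H(Y\mid U).
\]
The helper messages determine $B$, so $H(Y\mid U)\le\sum_{j\ne i}H(S_j\mid U)$. Consequently,
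\begin{equation}\label{eq:T}
H(Y)\le d\beta,\qquad T(U)\ge H(B\mid U)\ge H(W_i\mid U)-\delta .
\end{equation}

Let $U'$ be a refinement of $U_p$. Let $Z$ be a conditional copy of $U'$ over $(Y,U_p)$. That is, $(Y,U_p,Z)$ has the law of $(Y,U_p,U')$, and $Z$ is independent of $W$ given $(Y,U_p)$. Since each $Y_j$ is a function of $W_j$,
\[
I(W;Z\mid U_p)=I(Y;U'\mid U_p),\qquad I(W_j;Z\mid U_p)\ge I(Y_j;U'\mid U_p).
\]
So \eqref{eq:forward} gives $v_p\big(Q(U_p)-Q(U')\big)\le(v_p+1)\big(H(Y\mid U_p)-H(Y\mid U')\big)$, or equivalently
\begin{equation}\label{eq:increment}
Q(U_p)-Q(U')\ge(v_p+1)\big(T(U_p)-T(U')\big).
\end{equation}
Fix $1\le q\le P$. Apply \eqref{eq:increment} with $U'=U_{p+1}$ for $0\le p<q$. For $p=q$, apply it with $U'=(U_q,W)$, for which $Q(U')=T(U')=0$. The sum of these inequalities is
\[
Q(U_0)\ge T(U_0)+\varepsilon\sum_{p=1}^qT(U_p).
\]
As $Q(U_0)-T(U_0)=H(Y)$, it follows from \eqref{eq:T} that $d\beta+v_q\delta\ge\varepsilon\sum_{p=1}^qH(W_i\mid U_p)$. The right side does not depend on the option. Minimizing over $\menu$ and summing over $i$ yields
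\[
(d+1)\gamma(v_q)\ge\varepsilon\sum_{p=1}^qA_p .
\]
Let $\Gamma$ be the continuous function with $\Gamma(0)=0$ and slope $A_p$ on $[v_{p-1},v_p]$. We have shown that $\Gamma\le(d+1)\gamma$ at the grid points. By concavity of $\gamma$, this holds on all of $[0,d]$.

\emph{Step 3: the file size.} Put $g(v)=v/(v+1)$. For each $i$ we have $H(W_{N\setminus\{i\}})\le I(W;U_P)+\sum_{j\ne i}H(W_j\mid U_P)$. Average over $i$ and use \eqref{eq:back} to get
\begin{align*}
h&\le\sum_{p=1}^Pg(v_p)(A_{p-1}-A_p)+g(d)A_P
=\sum_{p=1}^P\big(g(v_p)-g(v_{p-1})\big)A_{p-1}\\
&\le\int_0^d\frac{\Gamma'(w)}{(1+w)^2}\,\mathrm{d}w+\varepsilon A_0 .
\end{align*}
The last step uses $g'(w)=(1+w)^{-2}\le1$ and $A_0\ge\dots\ge A_P\ge0$. Integration by parts gives
\[
\int_0^d\frac{\Gamma'(w)}{(1+w)^2}\,\mathrm{d}w=\frac{\Gamma(d)}{(1+d)^2}+\int_0^d\frac{2\,\Gamma(w)}{(1+w)^3}\,\mathrm{d}w ,
\]
so replacing $\Gamma$ by $(d+1)\gamma$ cannot decrease the integral. Letting $P\to\infty$ and using \eqref{eq:h} proves \eqref{eq:Cint}.

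\emph{Step 4: comparison with $C$.} On $[0,d]$, $\gamma$ is a nonnegative combination of the functions $\min(x,w)$, where $x$ ranges over $d$ and the corners of $\gamma$ in $[1,d)$. For one such function, the integral in \eqref{eq:Cint} equals $g(x)$. The sum in \eqref{eq:C} equals $\hat g(x)$, where $\hat g$ interpolates $g$ linearly between consecutive integers. The two agree for integer $x$. For $1\le m\le x\le m+1$,
\[
0\le1-\frac{\hat g(x)}{g(x)}=\frac{(x-m)(m+1-x)}{x(m+1)(m+2)}\le\frac{(\sqrt{m+1}-\sqrt m)^2}{(m+1)(m+2)}\le\frac{3-2\sqrt2}{6}.
\]
Hence $1\le g(x)/\hat g(x)\le6/(3+2\sqrt2)<1.0295$.
\end{proof}

In Section II.A, $\gamma(w)=6\min(\frac32,w)+6\min(\frac52,w)$, so $\widetilde C=24(\frac35+\frac57)=\frac{1104}{35}$. When the corners are not integers, \eqref{eq:Cint} need not be tight. For $d=k$ and a single option without a BS, \cite{TianIT} shows that $C$ itself bounds all codes.

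For $d>k$, the relevant prices are in general not integers. We determine them for $k=3$.

\begin{proposition}\label{prop:three}
Let $k=3<d$, and put $s=d-2$, $\tau_2=\frac{d(s+1)}{s^2+s+1}$ and $\tau_3=\frac ds$. Every linear code that supports $\menu$ satisfies
\begin{equation}\label{eq:three}
F\le\frac{3s+1}{2s+1}\,\gamma(1)+\frac{s+1}{2s+1}\,\frac{\gamma(\tau_2)}{\tau_2}+\frac{\gamma(\tau_3)}{\tau_3}.
\end{equation}
The bound is attained by linear codes over sufficiently large finite fields.
\end{proposition}

\begin{proof}
The construction is in Section IV. We use the notation of Step 1 in the proof of Theorem~\ref{thm:linear}, which did not need $d\le k$. For a set $J\subseteq N$ of three nodes and a subspace $R\subseteq V$, let
\[
\theta_J(R)=\dim R-\sum_{j\in N\setminus J}\dim\pi_jR,\qquad \Delta_J=\sum_{j\in J}\dim W_j-F .
\]
The checks supported on $J$ form a space of dimension $\Delta_J$, so $\theta_J(R)\le\Delta_J$. Also, $\dim R$ is modular in $R$ and $\dim\pi_jR$ is submodular. Hence
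\begin{equation}\label{eq:super}
\theta_J(R\cap R')\ge\theta_J(R)+\theta_J(R')-\theta_J(R+R')\ge\theta_J(R)+\theta_J(R')-\Delta_J .
\end{equation}

Take two options $(\beta,\delta)$ and $(\beta',\delta')$, with repair spaces $R_i$ and $R_i'$ for node $i$. Let $\bar\alpha\le\alpha$ be the average of $\dim W_j$ over $N$, and put
\[
x=\bar\alpha-\delta'-s\beta',\qquad y=2\bar\alpha-F+\delta+s\beta .
\]
Choose distinct nodes $i_1,i_2,i_3\in N$ uniformly at random, and let $J=\{i_1,i_2,i_3\}$. Since $|N\setminus J|=s$, \eqref{eq:R} gives $\Exp[\theta_J(R'_{i_1})]\ge x$ and $\Exp[\Delta_J-\theta_J(R_{i_l})]\le y$ for $l=2,3$. Put $L=R'_{i_1}\cap R_{i_2}$. By \eqref{eq:super},
\[
\Exp[\theta_J(L)]\ge x-y,\qquad \Exp[\dim(L\cap R_{i_3})]\ge\Exp[\theta_J(L\cap R_{i_3})]\ge x-2y .
\]
Each $\pi_j$ is injective on $R_j$. Thus $\dim L\le\dim\pi_{i_2}R'_{i_1}\le\beta'$, and $\dim\pi_jL\ge\dim(L\cap R_j)$. For a uniform $j\in N\setminus J$, the triple $(i_1,i_2,j)$ has the same law as $(i_1,i_2,i_3)$. Therefore
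\[
\beta'\ge\Exp[\dim L]=\Exp\Big[\theta_J(L)+\sum_{j\in N\setminus J}\dim\pi_jL\Big]\ge(x-y)+s(x-2y).
\]
Substituting $x$ and $y$ and solving for $F$, we obtain
\[
F\le\frac{3s+1}{2s+1}\,\bar\alpha+\frac{(s^2+s+1)\beta'+(s+1)\delta'}{2s+1}+s\beta+\delta .
\]
Minimizing over the two options separately and using $\bar\alpha\le\gamma(1)$ gives \eqref{eq:three}.
\end{proof}

\section{An Explicit Construction for All Prices}

The optimal code stacks known codes, in proportions read off from the cost curve. We first recall the components for $d\le k$. They are the determinant codes of \cite{Det} with the repair rule of \cite{DetHelper}, written in the multilinear language of \cite{Moulin}.

Let $\mathbb{F}$ be a finite field with at least $n$ elements. Let $\mathbf{g}_1,\dots,\mathbf{g}_n\in\mathbb{F}^d$ be Vandermonde vectors, so that any $d$ of them form a basis. For a mode $m\in\{1,\dots,d\}$, a message is a multilinear form $\phi(x_0;x_1,\dots,x_m)$ on $\mathbb{F}^d$ that is alternating in its last $m$ arguments and satisfies
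\begin{equation}\label{eq:parity}
\sum_{l=0}^m(-1)^l\,\phi(x_l;x_0,\dots,x_{l-1},x_{l+1},\dots,x_m)=0 .
\end{equation}
The left side is alternating in all $m+1$ arguments, so \eqref{eq:parity} imposes at most $\binom d{m+1}$ linear conditions. The code can therefore hold $d\binom dm-\binom d{m+1}=\frac{(d+1)m}{m+1}\binom dm$ file symbols. Node $j$ stores the alternating form $\phi(\mathbf{g}_j;\,\cdot\,)$, which takes $\binom dm$ symbols. Any $d$ nodes, and hence any $k$, determine $\phi$.

To repair node $i$, helper $j$ sends $\phi(\mathbf{g}_j;\mathbf{g}_i,\,\cdot\,)$. This is an alternating $(m-1)$-form on $\mathbb{F}^d/\langle\mathbf{g}_i\rangle$, so it takes $\binom{d-1}{m-1}$ symbols. From $d$ helpers the newcomer learns $\phi(x;\mathbf{g}_i,\,\cdot\,)$ for all $x$. With $x_0=\mathbf{g}_i$, it then knows every term of \eqref{eq:parity} with $l\ge1$, and the term with $l=0$ is the lost content. The total download is $d\binom{d-1}{m-1}=m\binom dm$, that is, $m$ symbols per repaired symbol.

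We describe the stack for general components, so that it also covers Proposition~\ref{prop:three}. Suppose that component $m$, for $m=1,\dots,\mu$, is repaired by downloading $\tau_m$ symbols per stored symbol, equally from the $d$ helpers, where $1=\tau_1<\dots<\tau_\mu$. For $d\le k$ we take $\mu=d$ and $\tau_m=m$. With $\tau_0=0$, define
\[
\sigma_m=\frac{\gamma(\tau_m)-\gamma(\tau_{m-1})}{\tau_m-\tau_{m-1}}\quad(1\le m\le\mu),\qquad \sigma_{\mu+1}=\delta_*,\qquad a_m=\sigma_m-\sigma_{m+1}.
\]
All $a_m$ are nonnegative, because $\gamma$ is concave with slopes at least $\delta_*$. Each node devotes $a_m$ symbols to independent copies of component $m$, and $\delta_*$ symbols to copies of an $[n,k]$ Reed--Solomon code. We scale all sizes so that every $a_m$, and every difference $\sigma_m-\delta$ with $(\beta,\delta)\in\menu$, is a multiple of the node size of component $m$, and so that $\delta_*$ is an integer. The storage per node is $\sigma_1=\alpha$, and any $k$ nodes recover the file. Summation by parts gives, for $1\le m\le\mu$,
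\begin{equation}\label{eq:parts}
\gamma(\tau_m)=\sum_{l<m}\tau_la_l+\tau_m\sigma_m=\sum_{l=1}^{\mu}a_l\min(\tau_l,\tau_m)+\delta_*\tau_m .
\end{equation}

Now take any option $(\beta,\delta)\in\menu$. If $\delta\ge\alpha$, the BSs send the whole node. Otherwise choose $m$ with $\sigma_{m+1}\le\delta\le\sigma_m$. The helpers repair components $1,\dots,m-1$ completely, together with $\sigma_m-\delta$ symbols of component $m$. The BSs send the remaining $\delta$ symbols. By \eqref{eq:parts} and \eqref{eq:gamma}, the helpers send in total
\[
\sum_{l<m}\tau_la_l+\tau_m(\sigma_m-\delta)=\gamma(\tau_m)-\tau_m\delta\le d\beta ,
\]
in equal shares. So the stack supports $\menu$. For $d\le k$, the messages of one helper under the different options are prefixes of one stream, which depends only on its own content and on the index of the lost node. The helpers need no knowledge of the prices or link capacities. The newcomer stops the streams when it chooses and requests the rest from the BSs.

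It remains to count the file size. For $d\le k$ it is
\[
(d+1)\sum_{m=1}^d\frac{m\,a_m}{m+1}+k\delta_*=(d+1)\sum_{m=1}^d\frac{\sigma_m}{m(m+1)}+(k-d)\delta_*=C ,
\]
which completes the proof of Theorem~\ref{thm:linear}.

For $k=3<d$ we use cascade codes \cite{Cascade,Moulin}. Over sufficiently large fields and for every $n>d$, these are linear exact-repair codes whose storage per node, download per helper and file size are
\[
(d,\ 1,\ 3d-3),\qquad(s^2+s+1,\ s+1,\ 3s^2+3s+2),\qquad(s^3,\ s^2,\ 3s^3).
\]
Their downloads per stored symbol are $1$, $\tau_2$ and $\tau_3$. If component $m$ stores $a$ symbols per node, then substituting $a\min(\tau_m,w)$ for $\gamma(w)$ in the right side of \eqref{eq:three} returns exactly its file size. Substituting $w$ returns $3$, the file size of one Reed--Solomon copy. By \eqref{eq:parts} and linearity, the stack meets \eqref{eq:three} with equality. This completes the proof of Proposition~\ref{prop:three}.

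\section{Conclusions and Future Work}

We have studied codes that must remain efficient while the prices and link capacities of the base stations change. For linear exact repair of one node with $d\le k$ or $k=3$, a single linear inequality on the cost curve decides which menus one code can support. A stack of determinant or cascade codes and a Reed--Solomon code is always optimal. For $d\le k$, nonlinear codes with split repair gain less than $3\%$, and they gain nothing when the corners of the curve are at integer prices.

Three questions remain open. First, we do not know whether \eqref{eq:C} holds for all nonlinear codes, since our proof leaves the small gap above and does not cover procedures that are not split. Second, for $d>k\ge4$ the stack of cascade codes still gives an inner bound, but we have no matching converse. Third, we have not treated the cooperative repair of $t>1$ nodes considered in \cite{Arslan}, where each option also specifies the traffic exchanged among the newcomers.

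\end{document}
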